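# Towards a Simple Convergence Proof for Compositional Stochastic Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional Stochastic Hard Thresholding (CSHT) trains sparse nonlinear classifiers by minimizing a surrogate loss for the Area Under the ROC Curve (AUC). Wang, Liu, and Gu (2026a) gave it a linear convergence bound with an additive tolerance. The analysis must handle a biased gradient estimator, an expansive projection, and a support that depends on the current sample. We give a short, self-contained proof. One completed square controls the projection, and one distance controls both the noise and the bias. No descent lemma, co-coercivity inequality, or external thresholding bound is used. The proof gives the published constants whenever a coefficient occurring in them, $\nu\beta_2-1$, is nonnegative. When it is negative, we show that the published inequality is false in general, and that replacing the coefficient by zero repairs it. The contraction factor $16/17$ holds over the entire published parameter range.

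## 1 Introduction

AUC measures how well a classifier ranks positive instances above negative ones, which makes it useful for imbalanced data (Hanley and McNeil 1982). When features are numerous, one also wants a model that uses few of them. Yang et al. (2020) combined these goals for linear models by applying stochastic hard thresholding to a squared AUC surrogate.

Wang, Liu, and Gu (2026a) treated nonlinear models by writing the surrogate as a composition of two finite averages. Their algorithm, CSHT, joins the gradient estimator of Lian, Wang, and Liu (2017) to the projections of Shen and Li (2018). Their Theorem 1 bounds the expected objective gap after a stage by a multiple of the previous gap plus a tolerance.

That theorem can be proved with little of the machinery behind these two methods. We keep the usual outline, which is to expand a squared distance and sum over a stage, and we simplify the estimates inside it. Our contributions are the following:

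- We bound the whole gradient estimator through one distance $\sigma$. This avoids comparing squared gradients with objective gaps, and the random support needs no separate treatment.
- We obtain the sharp thresholding constant from one algebraic identity, without solving an extremal problem. The complete proof is in Appendix A and invokes no result from the literature.
- We identify a sign condition missing from the published statement and show by counterexample that it cannot simply be dropped. The same proof covers the corrected statement for both signs.

The proceedings version of Wang, Liu, and Gu (2026a) defers its proof to an appendix that was not available to us. Our comparisons of technique therefore refer to its stated constants and to the two analyses on which it builds.

## 2 Related Work

**AUC Maximization.** The compositional formulation, the algorithm, and the theorem studied here are due to Wang, Liu, and Gu (2026a). The same authors have also analyzed a zeroth-order variant (Wang, Liu, and Gu 2026b).

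**Compositional Optimization.** The analysis of stochastic variance-reduced gradient (SVRG) by Johnson and Zhang (2013) uses co-coercivity to bound a second moment by objective gaps. Bounding the variance by the distance to the reference point is a standard alternative (Reddi et al. 2016). Lian, Wang, and Liu (2017) analyzed the biased compositional estimator through distances, using a nested sequence of error terms. We borrow their separation of the inner mini-batch error and their use of Young's inequality to absorb it.

**Hard Thresholding.** Li et al. (2016) showed that thresholding is nearly nonexpansive relative to a much sparser vector. Shen and Li (2018) found the sharp constant $\nu$ by maximizing a ratio of quadratic forms. We retain their counting argument and replace the maximization by a completed square. Liu and Barber (2020) and de Vazelhes, Yuan, and Gu (2025) simplified other thresholding analyses through relative concavity and three-point inequalities. Their results do not cover the CSHT estimator.

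## 3 Method

This section recalls the setting of Wang, Liu, and Gu (2026a).

### 3.1 Preliminaries and Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. A vector is $k$-sparse if it has at most $k$ nonzero entries, that is, $\|v\|_0\le k$. For $\Omega\subseteq[d]$, the map $\mathcal P_\Omega$ zeroes all coordinates outside $\Omega$.

For $1\le k\le d$, let $\mathcal H_k(v)=\mathcal P_\Gamma v$, where $\Gamma$ indexes the $k$ entries of largest magnitude and ties favor smaller indices. Projection onto the ball of radius $\omega$ is $\Pi_\omega(v)=v/\max\{1,\|v\|/\omega\}$. It is nonexpansive and preserves supports.

Given data $(x_i,y_i)_{i\in[n]}$ with $n_+$ positive and $n_-$ negative labels, and a score $h(w;x)$, the goal is to minimize

$$f(w)=\frac1{n_+n_-}\sum_{i:\,y_i=1}\ \sum_{j:\,y_j=-1}\bigl(1-h(w;x_i)+h(w;x_j)\bigr)^2$$

over sparse $w\in\mathbb R^d$.

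### 3.2 Equivalent Reformulation

Put $r=n_+/n$ and $h_i=h(w;x_i)$, and define

$$G_j(w)=\Bigl(w,\ \tfrac1r h_j\mathbb I_{[y_j=1]},\ \tfrac1{1-r}h_j\mathbb I_{[y_j=-1]}\Bigr),$$

$$F_i(w,a,b)=(1-a+b)^2+\tfrac1r(h_i-a)^2\mathbb I_{[y_i=1]}+\tfrac1{1-r}(h_i-b)^2\mathbb I_{[y_i=-1]}.$$

Splitting the mean square into a squared mean and two variances gives

$$f(w)=\frac1n\sum_{i=1}^nF_i(G(w)),\qquad G(w)=\frac1n\sum_{j=1}^nG_j(w). \tag{1}$$

The analysis applies to any differentiable $F_i,G_j$ in (1). By the chain rule, $\nabla f(w)$ is the average over $i,j$ of

$$\psi_{ij}(w):=\partial G_j(w)^\top\nabla F_i(G(w)).$$

### 3.3 Algorithm

**Algorithm 1 (CSHT).** Start from a feasible $\widetilde w_0$, meaning $\|\widetilde w_0\|_0\le k$ and $\|\widetilde w_0\|\le\omega$. At stage $s\ge1$, set $w_0=\widetilde w=\widetilde w_{s-1}$. For $t=0,\dots,m-1$:

1. Draw $i$, $j$, and a multiset $\mathcal A_t$ of $A$ indices, all independently and uniformly from $[n]$.
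2. Compute
$$\widehat G_t=G(\widetilde w)+\frac1A\sum_{l\in\mathcal A_t}\bigl(G_l(w_t)-G_l(\widetilde w)\bigr),$$
$$g_t=\partial G_j(w_t)^\top\nabla F_i(\widehat G_t)-\psi_{ij}(\widetilde w)+\nabla f(\widetilde w).$$
3. Set $w_{t+1}=\Pi_\omega(\mathcal H_k(w_t-\eta g_t))$, where $\eta>0$ is the step size.

The stage returns $\widetilde w_s$, chosen uniformly from $w_0,\dots,w_{m-1}$. Every iterate is feasible.

## 4 Convergence Analysis

### 4.1 Basic Assumptions

Let $w^*$ be the optimal solution, with $\|w^*\|_0\le k^*\le k$. Optimality may be taken over $k^*$-sparse or $k$-sparse vectors, with or without the norm constraint. In each case $f(\lambda w^*)\ge f(w^*)$ for $\lambda\in[0,1]$, so

$$\langle\nabla f(w^*),w^*\rangle\le0. \tag{2}$$

This is the only consequence of optimality that we use. The two assumptions below are those of Wang, Liu, and Gu (2026a).

**Assumption 1 (Boundedness).** For all $w$, all $j$, and all $|\Omega|\le3k+k^*$,

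$$\|\partial G_j(w)\|\le B_G,\qquad \|\mathcal P_\Omega\,\partial G_j(w)^\top\|\le B_{G,\Omega}.$$

The parameter vectors, including $w^*$, have norm at most $\omega$. Set

$$Q=\max_{|\Omega|\le3k+k^*}\|\mathcal P_\Omega\nabla f(w^*)\|.$$

**Assumption 2 (Objective Function Properties).** Each $\nabla F_i$ is $L_F$-Lipschitz. There are $L,\alpha>0$ such that, whenever $\|w-w'\|_0\le3k+k^*$,

$$\|\psi_{ij}(w)-\psi_{ij}(w')\|\le L\|w-w'\|\quad\text{for all }i,j, \tag{3}$$

$$f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac\alpha2\|w'-w\|^2. \tag{4}$$

Averaging (3) gives the same Lipschitz bound for $\nabla f$. Together with (4), this implies $\kappa:=L/\alpha\ge1$.

### 4.2 Main Theorem

Define

$$\rho=\frac{\min\{k^*,d-k\}}{k-k^*+\min\{k^*,d-k\}},\qquad \nu=1+\frac{\rho+\sqrt{(4+\rho)\rho}}2,$$

with $\rho=0$ when $k=d$. Also define

$$\beta_1=\frac1A\Bigl(\frac{72\eta}\alpha+10\eta^2\Bigr)B_{G,\Omega}^2B_G^2L_F^2,\qquad c=3\eta^2L^2+\beta_1,\qquad \beta_2=1-\frac{8\alpha\eta}9+c.$$

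**Theorem 1.** *(Proof in Appendix A) Suppose Assumptions 1 and 2 hold. Put $\theta=\max\{\nu\beta_2-1,0\}$ and*

$$\gamma_1=m\nu c+1,\qquad \gamma_2=m\nu\alpha(\eta-4\eta^2L)-m\theta.$$

*If $\gamma_2>0$, then every stage of Algorithm 1 satisfies*

$$\mathbb E[f(\widetilde w_s)-f(w^*)]\le\frac{\gamma_1}{\gamma_2}\,\mathbb E[f(\widetilde w_{s-1})-f(w^*)]+C, \tag{5}$$

*where*

$$C=\frac1{\gamma_2}\Bigl(2m\theta Q\omega+2\gamma_1Q\omega+m\nu\alpha\bigl(8L\eta^2Q\omega+2\eta^2Q^2\bigr)\Bigr).$$

**Remark 1.** The published statement has $\nu\beta_2-1$ in place of $\theta$, and it leaves the feasible start and the positivity of the denominator $\gamma_2$ implicit. For $\nu\beta_2\ge1$, Theorem 1 is that statement with identical constants. For $\nu\beta_2<1$, Theorem 1 is a correction, and Section 5 shows that one is needed.

**Remark 2.** The proof gives more than (5). Inequality (13) below has no loss $4\eta^2L$ in the denominator, and the numerator of its tolerance is half that of $C$.

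The published parameter choice remains valid for either sign of $\nu\beta_2-1$.

**Corollary 1.** *(Proof in Appendix B) Let $N=9\kappa^2+8\kappa$. If*

$$\eta=\frac\alpha{9L^2},\quad A\ge\Bigl(\frac{864}{\alpha^2}+\frac{40}{3L^2}\Bigr)B_{G,\Omega}^2B_G^2L_F^2,\quad k\ge N(N-1)k^*,\quad m\ge324\kappa^2,$$

*then $\gamma_2>0$ and $\gamma_1/\gamma_2\le16/17$.*

## 5 Counterexamples

The next result explains the positive part in $\theta$. It plays no role in the proof of Theorem 1.

**Proposition 1.** *(Proof in Appendix C) If $\theta$ is replaced by $\nu\beta_2-1$, then (5) can fail under Assumptions 1 and 2, even with $\gamma_2>0$. It fails for:*

*(a) an AUC problem with three data points and $Q>0$;*

*(b) a general problem of the form (1) whose unconstrained minimizer is $w^*$, so that $Q=C=0$.*

In (a), the published tolerance is negative. In (b), the published contraction factor itself is too small.

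## 6 Conclusion

The convergence bound for CSHT follows from a completed square, two variance estimates, and a telescoping sum. The argument recovers the published theorem when $\nu\beta_2\ge1$, corrects it otherwise, and preserves the factor $16/17$. It would be interesting to see whether the same argument shortens the analysis of the zeroth-order variant.

## Appendix A: Proof of Theorem 1

Since $\gamma_2>0$, we have $\alpha\eta\le L\eta<1/4$. Fix a set $S^*\supseteq\operatorname{supp}(w^*)$ of size $k^*$.

**Step 1: Thresholding.** Let $b\in\mathbb R^d$, and let $\Gamma$ be the $k$ indices retained by $\mathcal H_k(b)$. Put

$$I=\Gamma\setminus S^*,\qquad J=S^*\setminus\Gamma,\qquad p=\|\mathcal P_Ib\|,\qquad q=\|\mathcal P_J(b-w^*)\|.$$

Since $|J|\le\min\{k^*,d-k\}$ and $|I|=k-k^*+|J|$, we have $|J|\le\rho|I|$. No entry of $b$ on $J$ exceeds an entry on $I$ in magnitude. Hence $\|\mathcal P_Jb\|\le\sqrt\rho\,p$, and so $\|\mathcal P_Jw^*\|\le q+\sqrt\rho\,p$.

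The definition of $\nu$ gives $\rho=(\nu-1)^2/\nu$, and therefore

$$\nu(p^2+q^2)-p^2-(q+\sqrt\rho\,p)^2=(\nu-1)\bigl(q-p/\sqrt\nu\bigr)^2\ge0.$$

The vector $\mathcal H_k(b)-w^*$ equals $b$ on $I$, $-w^*$ on $J$, $b-w^*$ on $\Gamma\cap S^*$, and zero elsewhere. Consequently,

$$\|\mathcal H_k(b)-w^*\|^2\le\nu\|\mathcal P_\Omega(b-w^*)\|^2\qquad\text{for every }\Omega\supseteq\Gamma\cup S^*. \tag{6}$$

**Step 2: The estimator.** In Steps 2 and 3, expectations are conditional on everything before inner iteration $t$. Write

$$e_t=w_t-w^*,\qquad \sigma^2=\|e_t\|^2+\|w_t-\widetilde w\|^2,\qquad \varepsilon=B_{G,\Omega}B_GL_F/\sqrt A.$$

Young's inequality gives $\|e_t-e_0\|^2\le\frac53\|e_t\|^2+\frac52\|e_0\|^2$, and both distances in $\sigma$ are at most $2\omega$. Thus

$$\sigma^2\le\tfrac83\bigl(\|e_t\|^2+\|e_0\|^2\bigr),\qquad \sigma\le3\omega. \tag{7}$$

Take $b=w_t-\eta g_t$ and $\Omega=\Gamma\cup S^*\cup\operatorname{supp}(w_t)$, so that $|\Omega|\le2k+k^*$. Split $g_t=\nabla f(w^*)+u+v$, where

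$$u=\psi_{ij}(w_t)-\psi_{ij}(\widetilde w)+\nabla f(\widetilde w)-\nabla f(w^*),$$

$$v=\partial G_j(w_t)^\top\bigl(\nabla F_i(\widehat G_t)-\nabla F_i(G(w_t))\bigr).$$

The mean of $u$ is $\nabla f(w_t)-\nabla f(w^*)$, which has norm at most $L\|e_t\|$. By (3), the variance of $u$ is at most $L^2\|w_t-\widetilde w\|^2$.

For every outcome, $\|\mathcal P_\Omega v\|\le B_{G,\Omega}L_F\|\widehat G_t-G(w_t)\|$. The vector $\widehat G_t-G(w_t)$ is an average of $A$ independent centered copies of $G_l(w_t)-G_l(\widetilde w)$, so its mean square is at most $B_G^2\|w_t-\widetilde w\|^2/A$. Hence

$$\mathbb E\|\mathcal P_\Omega u\|^2\le\mathbb E\|u\|^2\le L^2\sigma^2,\qquad \mathbb E\|\mathcal P_\Omega v\|^2\le\varepsilon^2\sigma^2. \tag{8}$$

In both bounds, $\Omega$ is removed before averaging, so its dependence on the sample is harmless.

**Step 3: One iteration.** The map $\Pi_\omega$ is nonexpansive and fixes $w^*$, and $e_t$ is supported in $\Omega$. By (6),

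$$\|e_{t+1}\|^2\le\nu\bigl(\|e_t\|^2-2\eta\langle e_t,g_t\rangle+\eta^2\|\mathcal P_\Omega g_t\|^2\bigr). \tag{9}$$

We have $\mathbb E\langle e_t,g_t\rangle=\langle e_t,\nabla f(w_t)\rangle+\mathbb E\langle e_t,\mathcal P_\Omega v\rangle$. Apply (4) to the first term, and Cauchy–Schwarz with (8) to the second. Since $2\varepsilon\sigma\|e_t\|\le\frac\alpha9\|e_t\|^2+\frac9\alpha\varepsilon^2\sigma^2$, we get

$$2\,\mathbb E\langle e_t,g_t\rangle\ge2\bigl(f(w_t)-f(w^*)\bigr)+\tfrac{8\alpha}9\|e_t\|^2-\tfrac9\alpha\varepsilon^2\sigma^2. \tag{10}$$

The triangle inequality in mean square, Young's inequality, and $\sigma\le3\omega$ give, in turn,

$$\begin{aligned}
\mathbb E\|\mathcal P_\Omega g_t\|^2&\le(Q+L\sigma+\varepsilon\sigma)^2\\
&\le\tfrac98(Q+L\sigma)^2+9\varepsilon^2\sigma^2\\
&\le\bigl(\tfrac98L^2+9\varepsilon^2\bigr)\sigma^2+8LQ\omega+2Q^2.
\end{aligned} \tag{11}$$

Insert (10) and (11) into (9). Because $\alpha\eta\le1$, the coefficient of $\sigma^2$ inside the parentheses is at most

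$$\tfrac98\eta^2L^2+18\eta\varepsilon^2/\alpha\le\tfrac38c.$$

By (7), the terms in $\sigma^2$ therefore contribute at most $c(\|e_t\|^2+\|e_0\|^2)$.

Now take full expectations and set

$$R_t=\tfrac\alpha2\mathbb E\|e_t\|^2,\qquad \Delta_t=\mathbb E[f(w_t)-f(w^*)].$$

Multiplying by $\alpha/2$ and using $\nu\beta_2\le1+\theta$ yields

$$R_{t+1}\le(1+\theta)R_t+\nu cR_0-\nu\alpha\eta\Delta_t+\nu\alpha\eta^2(4LQ\omega+Q^2). \tag{12}$$

**Step 4: One stage.** By (2) and the feasibility of $w_t$,

$$\langle\nabla f(w^*),e_t\rangle\ge\langle\nabla f(w^*),w_t\rangle\ge-Q\omega.$$

So (4) gives $0\le R_t\le\Delta_t+Q\omega$.

Sum (12) over $0\le t<m$, discard $R_m\ge0$, and apply this bound to the remaining $R_t$. With $\bar\Delta=\frac1m\sum_{t<m}\Delta_t=\mathbb E[f(\widetilde w_s)-f(w^*)]$, we obtain

$$m(\nu\alpha\eta-\theta)\bar\Delta\le\gamma_1\Delta_0+(m\theta+\gamma_1)Q\omega+m\nu\alpha\eta^2(4LQ\omega+Q^2). \tag{13}$$

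To reach the stated constants, add $4m\nu\alpha\eta^2L$ times the inequality $-\bar\Delta\le Q\omega$. This gives

$$\gamma_2\bar\Delta\le\gamma_1\Delta_0+(m\theta+\gamma_1)Q\omega+m\nu\alpha\eta^2(8LQ\omega+Q^2)\le\gamma_1\Delta_0+\gamma_2C.$$

Dividing by $\gamma_2$ proves (5). ∎

## Appendix B: Proof of Corollary 1

Let $a=\alpha\eta=1/(9\kappa^2)$. The hypotheses give $3\eta^2L^2=a/3$, $\beta_1\le a/12$, and $1/m\le a/36$. Hence

$$\frac{\gamma_1}{m\nu}\le\frac{16a}{36},\qquad \beta_2\le1-\frac{17a}{36}.$$

Next, $(\nu-1)^2/\nu=\rho\le k^*/k\le1/(N(N-1))$. The left side increases for $\nu\ge1$ and equals the right side at $\nu=N/(N-1)$. Therefore

$$1-\frac1\nu\le\frac1N=a\Bigl(1-\frac8{9\kappa+8}\Bigr)\le a\Bigl(1-\frac4{9\kappa}\Bigr)=:a'.$$

It follows that $\beta_2-1/\nu\le a'-17a/36$. Since also $a'\ge20a/36$,

$$\frac{\gamma_2}{m\nu}=a'-\max\{\beta_2-1/\nu,0\}\ge\frac{17a}{36}.\qquad∎$$

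## Appendix C: Proof of Proposition 1

Throughout this appendix, $\gamma_2$ and $C$ are computed with $\theta=\nu\beta_2-1$.

**Part (a).** Use the linear score $h(w;x)=\langle w,x\rangle$, the positive instances $(1,0)$ and $(0,1)$, and the negative instance $(0,0)$. Then $f(w)=\frac12\|w-(1,1)\|^2$.

Take $k=d=2$ and $k^*=1$, and start at the best $1$-sparse solution $w^*=(1,0)$. Here $\alpha=Q=\nu=1$. The $G_j$ are linear and the $F_i$ are quadratic, so the assumptions hold with constants independent of $\omega\ge1$.

Let $\eta=1/M$ and $A=m=M^2$. For a large integer $M$, we have $\gamma_2/m=\frac{17}9\eta+O(\eta^2)>0$. The coefficient of $\omega$ in $\gamma_2C/m$ is $-\frac{16}9\eta+O(\eta^2)<0$. Fix such an $M$ and let $\omega\to\infty$. For $s=1$, the right side of (5) tends to $-\infty$, while the left side is at least $-1/2$.

**Part (b).** In this example, sampling noise pushes small but useful coordinates out of the support.

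*Construction.* Let $M\to\infty$ through the integers, and set

$$\ell=M^6,\qquad \delta=M^{-8},\qquad \eta=M^{-13},\qquad m=4M^{12},\qquad D=m^3.$$

Define the convex function $\varphi\ge0$ by $\varphi(0)=0$ and $\varphi'(u)=\ell\min\{\max\{u,0\},\delta/10\}$. For $w=(x,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^D$, let

$$f(w)=\tfrac12\|w\|^2+\sum_{j=1}^m\varphi(\delta x-y_j).$$

Let every $G_j$ be the identity, and let the $n=2D$ outer components be $f(w)\pm\ell xz_p$ for $p\in[D]$.

The assumptions hold with $\alpha=B_G=B_{G,\Omega}=1$ and $L=L_F=4\ell$. The minimizer is $w^*=0$, so $Q=0$, and $k^*=0$ gives $\nu=1$. Take $k=m+1$, $\omega=2$, $\widetilde w_0=(1,\delta\mathbf 1,0)$, and $A$ so large that $\beta_1\le\eta^2$.

Then $\gamma_1\to1$, $\gamma_2/(m\eta)\to17/9$, and $f(\widetilde w_0)\to1/2$. Thus (5) would imply

$$\eta\sum_{t<m}\mathbb Ef(w_t)\le\tfrac9{34}+o(1). \tag{14}$$

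*The trajectory.* With probability at least $1-1/m$, the $m$ sampled values of $p$ are distinct. We work on this event. Put $\lambda_t=(1-\eta)^t\ge1-4/M$ and $\mu=\ell\delta^2/10$. We claim that the following hold up to and including the first time $x_t<1/10$:

- $x_t\le\lambda_t$;
- some number $N_t\le t$ of the entries of $y$ vanish, and the others equal $\delta\lambda_t$;
- exactly $N_t$ entries of $z$ are nonzero, all at previously sampled indices and with magnitudes in $(\delta\lambda_t,\eta\ell]$.

The claim holds at $t=0$. Suppose it holds at some $t<m$ with $x_t\ge1/10$. The estimator is $\nabla f(w_t)$ plus $\pm\ell(x_t-1)$ in the fresh coordinate $z_p$.

The gradient step multiplies the nonzero entries of $y$ and $z$ by $1-\eta$. It gives each vanished entry of $y$ the value $\eta\ell\delta/10<\delta\lambda_{t+1}$, and it gives $z_p$ the magnitude $M\delta(1-x_t)$. It changes $x$ by $o(1)$, according to

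$$x_{t+1}=(1-\eta)x_t-\eta\mu N_t. \tag{15}$$

Thresholding therefore exchanges one surviving entry of $y$ for $z_p$ if $M(1-x_t)>\lambda_{t+1}$. Otherwise it keeps the old support. The resulting squared norm is at most $1+m\eta^2\ell^2=1+o(1)$, so $\Pi_\omega$ is inactive. This proves the claim.

*The lower bound.* Suppose $x_t\ge1/10$ for all $t\le m$. For $t\ge m/2$ we have $M(1-x_t)\ge M(1-\lambda_{m/2})\to2$. Every such step makes an exchange, so $N_t\ge t-m/2$. By (15), $x$ then decreases by at least $(1-o(1))\eta\mu m^2/8=(1-o(1))M/5$, which is impossible.

Hence there is a first $\tau\le m$ with $x_\tau<1/10$, and $x_\tau>1/20$. For $t<\tau$, we have $f(w_t)\ge N_t\varphi(\delta x_t)=\mu N_t(x_t-\frac1{20})$. Using (15) and the fact that $x_t$ decreases,

$$\eta\sum_{t<\tau}f(w_t)\ge\sum_{t<\tau}(x_t-x_{t+1})\bigl(x_t-\tfrac1{20}\bigr)-m\eta\ge\int_{1/10}^1\bigl(x-\tfrac1{20}\bigr)\,dx-\frac4M=\frac9{20}-\frac4M.$$

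Since $f\ge0$ and $9/20>9/34$, this contradicts (14).

*A nonzero minimizer.* The choice $k^*=0$ is inessential. Let $U$ repeat each coordinate $B$ times consecutively and divide by $\sqrt B$. On pairs $(v_0,v)$, use the components

$$\tfrac12(v_0-1)^2+F_i(U^\top v)+\tfrac12\bigl(\|v\|^2-\|U^\top v\|^2\bigr),$$

with $k=1+B(m+1)$ and starting point $(1,U\widetilde w_0)$. The assumptions hold with the same constants, and on the event above the iterates are $(1,Uw_t)$. Now $w^*=(1,0)$ and $k^*=1$. Since $\nu\to1$ as $B\to\infty$, the violation persists for large $B$. ∎
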